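# On the dimension-free stability of stochastic mathematical programs with monotone equilibrium constraints and additive noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that additive noise can take the place of strong monotonicity. Consider any monotone variational inequality whose feasible set lies in a compact convex set $Y\subset\mathbb R^m$ and whose right-hand side has a density $p$. We prove that its global error bound constant exceeds $\lambda$ with probability at most $27V/\lambda$, where $V=\int\max_{y\in Y}\langle y,-\nabla p\rangle$. The estimate does not involve the operator, and the dimension enters only through $V$. For isotropic Gaussian noise it is optimal, for every $Y$, up to a factor of 14.

We apply this to Stochastic Mathematical Programs with Equilibrium Constraints (SMPEC) that have such a lower level with $V<\infty$, an objective Lipschitz in the state, and no joint upper-level constraints. We obtain Hölder stability in Wasserstein distance with sharp exponents, a sharp rate for penalization, and an exact square-root penalty. With log-concave noise, Lipschitz data, a bounded objective and a lower-level feasible set independent of the upper-level decision, the required sample size grows only logarithmically with $V$. For Lipschitz operators, the lower level can be solved in an expected number of first-order steps polylogarithmic in the accuracy.

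**Keywords:** Equilibrium constraints, stochastic programming, monotone operators, error bounds, distribution sensitivity, exact penalization.

## 1 Introduction

A stochastic mathematical program with equilibrium constraints (Ref. 1) is usually solved after two approximations: the probability measure is discretized, and the equilibrium condition is enforced inexactly. Evgrafov and Patriksson (Ref. 2) proved that solutions exist and that penalization converges. They left open the stability with respect to the measure. The available tools required a constraint qualification, continuous and unique lower-level solutions, or strong monotonicity.

We give a quantitative answer for monotone lower-level problems that contain an additive random term, such as a load, a cost or a utility shock. None of those three properties is assumed. The answer rests on one inequality for monotone sets, Theorem 2.1, which says that up to a numerical factor no monotone problem is worse conditioned under Gaussian noise than a linear program.

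Later work on SMPEC has relied on strong monotonicity (Refs. 3, 4), constraint qualifications (Ref. 5), or linearity (Ref. 6). Consistency of sampling is studied in Refs. 7, 8, and recent rates for nonsmooth integrands use definability of the data (Refs. 9, 10).

Monotone operators are differentiable almost everywhere (Ref. 11) and of locally bounded variation, with constants that depend on the dimension (Ref. 12). For gradients of convex functions, tail estimates like ours can be obtained by the classical method of sliding paraboloids (cf. Ref. 13), which needs a potential. The closest stability result is that of Carlier, Delalande and Mérigot (Ref. 14), who found sharp Hölder exponents for the image of a measure under an optimal transport map, with constants that depend on the dimension. Polynomial bounds on conditioning after a random perturbation are known for special classes, such as binary programs (Ref. 15) and matrix games (Ref. 16). We know of no earlier bound of this kind for general monotone problems, even with polynomial dependence on the dimension.

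The problem we study is

$$
\begin{aligned}
\min\ & \mathrm E_\omega[f(x,\boldsymbol\xi(\omega),\omega)]\\
\text{s.t. }\ & x\in X,\qquad \boldsymbol\xi(\omega)\in\mathcal S(x,\omega),\quad \mathrm P\text{-a.s.},
\end{aligned}
\tag{SMPEC}
$$

where $X\subset\mathbb R^n$, the state $\boldsymbol\xi$ is measurable, $\omega=(\eta,b)\in\Omega:=\Omega_0\times\mathbb R^m$, and

$$
\mathcal S(x,\omega):=\{\xi\mid -T(x,\xi,\omega)\in N_{\mathcal Y(x,\eta)}(\xi)\},\qquad T(x,\xi,\omega):=T_0(x,\xi,\eta)-b .
$$

The optimal value $\operatorname{val}(\mathrm P)$ is taken to be finite. The data are measurable in $\omega$ for the product $\sigma$-algebra, and probability measures are tacitly completed.

Fix a compact convex set $Y\subset\mathbb R^m$ with diameter $D>0$ and support function $h_Y$. For a probability density $p\in W^{1,1}(\mathbb R^m)$ put

$$
V=V_Y(p):=\int_{\mathbb R^m}h_Y(-\nabla p(b))\,db. \tag{1}
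$$

Let $\varphi_r$ be the density of $N(0,r^2I)$. For an arbitrary density we set $V_Y(p):=\sup_{r>0}V_Y(p*\varphi_r)$. On $W^{1,1}$ this agrees with (1), by Jensen's inequality and the $L^1$ convergence of the gradients.

For $p=\varphi_\sigma$, the number $\sigma V$ is the Gaussian width of $Y$. It is at most $D\sqrt m/2$, and at most $D\sqrt{2\ln k}$ if $Y$ has $k$ vertices. For independent Laplace variables of scale $\sigma$ and the unit simplex, $V\le1/\sigma$ in every dimension.

In sections 3–5 we assume the following.

- **(A1)** The vector $b$ is independent of $\eta$ and has a density $p$ with $V<\infty$.
- **(A2)** Each $\mathcal Y(x,\eta)$ is a nonempty closed convex subset of $Y$. The mapping $T_0(x,\cdot,\eta)$ is continuous on $Y$ and monotone on $\mathcal Y(x,\eta)$.
- **(A3)** The function $f$ is $\ell$-Lipschitz in $\xi$ on $Y$, with $\ell>0$, and integrable in $\omega$.

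Section 2 proves the main inequality and shows that it is sharp. Section 3 treats distribution sensitivity and sampling. Section 4 applies the inequality to first-order methods and matrix games, and section 5 to penalization. Joint upper-level constraints are covered only in a relaxed sense (Remark 3.1).

## 2 Conditioning of monotone problems

A set $\Gamma\subset\mathbb R^m\times Y$ is *monotone* if $\langle b'-b,y'-y\rangle\ge0$ for all $(b,y),(b',y')\in\Gamma$. We regard $\Gamma(b):=\{y\mid(b,y)\in\Gamma\}$ as the solution set for the right-hand side $b$. Its *condition number* is

$$
L(b):=\inf\{\lambda\ge0\mid |y'-y|\le\lambda|b'-b|\ \text{ for all } y\in\Gamma(b),\ (b',y')\in\Gamma\}\in[0,\infty].
$$

All norms are Euclidean. Perturbations $b'-b$ of every size and direction are allowed. If $\Gamma$ is closed, then $\{L>\lambda\}$ is the projection of a relatively open subset of $\Gamma\times\Gamma$, and is therefore $\sigma$-compact.

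**Theorem 2.1 (Tail of the condition number).** *Let $\Gamma\subset\mathbb R^m\times Y$ be closed and monotone, and let $p$ be a probability density. Then, for every $\lambda>0$,*

$$
\int_{\{L>\lambda\}}p(b)\,db\ \le\ \frac{27\,V_Y(p)}{\lambda}.
$$

We need two classical facts (Chapter 21 in Ref. 17).

- *Debrunner–Flor theorem.* A monotone subset of $\mathbb R^m\times Y$ has a maximal monotone extension that is still contained in $\mathbb R^m\times Y$.
- *Minty's theorem.* If $\Gamma$ is maximal monotone and $t>0$, then $(b,y)\mapsto b+ty$ is a bijection of $\Gamma$ onto $\mathbb R^m$.

Enlarging $\Gamma$ can only increase $L$, so we may take $\Gamma$ maximal. Translating $y$ changes neither $L$ nor $V$, so we may assume $0\in Y$, and hence $h_Y\ge0$. Since $p*\varphi_r\to p$ in $L^1$, we may also assume that $p$ is smooth and positive, with an integrable gradient.

Fix $t>0$. For $z=b+ty$ with $(b,y)\in\Gamma$, put $J(z):=b$ and $R(z):=ty$. Then $J+R$ is the identity, $R$ takes values in $tY$, and

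$$
\langle J(z')-J(z),\,R(z')-R(z)\rangle\ge0. \tag{2}
$$

It follows that $J$, $R$ and $R-J=2R-\mathrm{Id}$ are all $1$-Lipschitz.

The first lemma is the main step. We take the Lipschitz envelope of a random scalar component of $R$. Averaging these envelopes produces a vector field that has values in $tY$ and a large divergence on the badly conditioned set. Bounding a divergence by a Gaussian width through integration by parts is familiar from online learning (Ref. 18).

**Lemma 2.1.** *The open set*

$$
U:=\{z\mid |R(z')-R(z)|>\tfrac12|z'-z|\ \text{ for some } z'\}
$$

*satisfies $\int_Up\le26\,tV$.*

*Proof.* For $z,g\in\mathbb R^m$ define

$$
\psi(z,g):=\max_{v\in\mathbb R^m}\{\langle g,R(z+v)\rangle-\tfrac12|v|\}.
$$

The maximum is attained because $R$ is bounded and continuous. The function $\psi$ is Lipschitz in each variable, and $|\psi(z,g)|\le tD|g|$. Put $U_g:=\{z\mid\psi(z,g)>\langle g,R(z)\rangle\}$.

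Fix $g$, and let $a=\nabla_z\psi(z,g)$ at a point where this gradient exists. For each $v$, the function $z\mapsto\langle g,R(z+v)-z/2\rangle$ is $|g|/2$-Lipschitz, because $2R-\mathrm{Id}$ is $1$-Lipschitz. Hence so is $\psi(z,g)-\langle g,z\rangle/2$. This gives $|a-g/2|\le|g|/2$, that is,

$$
\langle a,g\rangle\ge|a|^2 .
$$

If $z\in U_g$, a maximizer $v$ is nonzero. Testing with $(1-s)v$ gives $\psi(z+sv,g)\ge\psi(z,g)+s|v|/2$ for $0\le s\le1$, so $|a|\ge1/2$. Thus $\langle a,g\rangle$ is nonnegative almost everywhere, and at least $1/4$ almost everywhere on $U_g$. Integrating by parts, we get

$$
\frac14\int_{U_g}p\ \le\ \int\langle\nabla_z\psi(z,g),g\rangle\,p(z)\,dz\ =\ \int\psi(z,g)\,\langle g,-\nabla p(z)\rangle\,dz. \tag{3}
$$

Now let $g$ be a standard Gaussian vector. For fixed $z$, the function $\psi(z,\cdot)$ is a maximum of affine functions with slopes in $tY$. Its gradient therefore lies in $tY$ wherever it exists. Gaussian integration by parts and the convexity of $Y$ give

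$$
\mathrm E_g[\psi(z,g)\,g]=\mathrm E_g[\nabla_g\psi(z,g)]\in tY .
$$

By Fubini's theorem, the expectation of the right-hand side of (3) is at most $t\int h_Y(-\nabla p)=tV$.

Finally, let $z\in U$, choose $z'$ as in the definition of $U$, and let $e$ be the unit vector along $R(z')-R(z)$. If $\langle g,e\rangle\ge1$, then $\langle g,R(z')-R(z)\rangle>\frac12|z'-z|$, so $z\in U_g$. This event has probability greater than $0.158$. Taking expectations in (3) yields $\frac{0.158}{4}\int_Up\le tV$, which proves the lemma. □

The second lemma returns from the variable $z$ to the variable $b$.

**Lemma 2.2.** *Every open set $U$ satisfies $\int_{J(U)}p\le\int_Up+tV$.*

*Proof.* For $0\le s\le1$ let $J_s:=\mathrm{Id}-sR$, so that $J_s(b+ty)=b+(1-s)ty$ and $J_1=J$. By Minty's theorem, $J_s$ is injective for $s<1$. By monotonicity, $|(b'-b)+\tau(y'-y)|$ is nondecreasing in $\tau\ge0$. Hence

$$
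|J_1(z')-J_1(z)|\le|J_s(z')-J_s(z)|\le|z'-z| .
$$

Wherever $R$ is differentiable we thus have $DJ_1^TDJ_1\preceq DJ_s^TDJ_s\preceq I$. The Jacobians $j_s:=|\det DJ_s|$ therefore satisfy $j_1\le j_s\le1$ almost everywhere.

Put $H:=h_Y(-\nabla p)\ge0$. Since $R(z)\in tY$,

$$
p(J(z))=p(z)+\int_0^1\langle-\nabla p(J_s(z)),R(z)\rangle\,ds\le p(z)+t\int_0^1H(J_s(z))\,ds .
$$

We apply the area formula (Ref. 19), first to $J$ and then to the injective maps $J_s$:

$$
\int_{J(U)}p\le\int_U(p\circ J)\,j_1\le\int_Up+t\int_0^1\!\!\int(H\circ J_s)\,j_s\,dz\,ds\le\int_Up+tV. \qquad\square
$$

*Proof of Theorem 2.1.* Take $t=1/\lambda$. If $L(b)>\lambda$, there are $(b,y),(b',y')\in\Gamma$ with $t|y'-y|>|b'-b|$. The corresponding points $z,z'$ satisfy

$$
|z'-z|\le|b'-b|+t|y'-y|<2|R(z')-R(z)| .
$$

Thus $b=J(z)$ with $z$ in the set $U$ of Lemma 2.1. The two lemmas give the bound $27tV$. □

The condition number need not be integrable, as Proposition 2.1 will show. At any fixed scale, however, log-concave noise gives a Lipschitz estimate on average. Define the bounded upper semicontinuous function

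$$
\operatorname{osc}_r(b):=\operatorname{diam}\{y'\mid(b',y')\in\Gamma,\ |b'-b|\le r\},
$$

with $\operatorname{diam}\emptyset=0$.

**Theorem 2.2 (Mean oscillation).** *Let $\Gamma\subset\mathbb R^m\times Y$ be closed and monotone, and let $p$ be a log-concave probability density. Then $\int\operatorname{osc}_r(b)\,p(b)\,db\le12\,V_Y(p)\,r$ for every $r>0$.*

*Proof.* We make the same reductions as before; Gaussian convolution preserves log-concavity. Fix $b$ and let $S$ be the set whose diameter is $\operatorname{osc}_r(b)$. A maximal monotone mapping with bounded range is upper semicontinuous and has nonempty compact convex values. Hence $S$ is compact and connected.

Let $(b',y')\in\Gamma$ with $a:=b'-b$ and $|a|\le r$. For $z\in\mathbb R^m$ put $u:=z-b'-ty'$ and $w:=R(z)-ty'$. Inequality (2) reads $\langle u,w\rangle\ge|w|^2$. Therefore

$$
|J(z)-b|^2=|u+a-w|^2\le|u+a|^2-|w|^2-2\langle a,w\rangle\le|z-b-ty'|^2+r^2 .
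$$

Consequently $\varphi_r(J(z)-b)\ge e^{-1/2}\varphi_r(z-b-ty')$ for every $y'\in S$.

Consider the hyperplanes orthogonal to a diameter of $S$. By connectedness, those that meet $b+tS$ fill a slab of width $t\operatorname{osc}_r(b)$. On each of them choose a point $b+ty'$ with $y'\in S$. The integral of $\varphi_r(z-b-ty')$ over that hyperplane is $1/(\sqrt{2\pi}\,r)$. Thus

$$
\frac{t\operatorname{osc}_r(b)}{\sqrt{2\pi e}\;r}\le\int\varphi_r(J(z)-b)\,dz .
$$

Put $p_t(z):=\max_{y\in Y}p(z-ty)$ and $M(t):=\int p_t$. Since $J(z)\in z-tY$, we have $(p*\varphi_r)(J(z))\le(p_t*\varphi_r)(z)$. Integrating the last display against $p(b)$ gives

$$
\int\operatorname{osc}_r(b)\,p(b)\,db\le\sqrt{2\pi e}\;r\,\frac{M(t)}t . \tag{4}
$$

It remains to show that $M(t)\le e^{tV}$. For Gaussian $p$ this is McMullen's inequality for the Wills functional (Refs. 20, 21; see Ref. 22 for log-concave versions). We include the argument.

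The function $(z,t)\mapsto p_t(z)$ is log-concave on $\mathbb R^m\times[0,\infty)$. Marginals of log-concave functions are log-concave (Ref. 23), so $M$ is log-concave. It is finite because $p$ decays exponentially, and $M(0)=1$. With $K_\alpha:=\{p\ge\alpha\}$ we have

$$
M(t)=\int_0^{\max p}\operatorname{vol}(K_\alpha+tY)\,d\alpha .
$$

The integrand is a polynomial in $t$ with nonnegative coefficients. Its linear coefficient is $\int_{\partial K_\alpha}h_Y(\nu)$, where $\nu=-\nabla p/|\nabla p|$ is the outer normal (Section 5.1 in Ref. 24). The coarea formula gives $M'(0)=V$, and log-concavity then gives $M(t)\le e^{tV}$. Take $t=1/V$ in (4), and note that $e\sqrt{2\pi e}<12$. □

**Proposition 2.1 (Sharpness).** *Let $p=\varphi_\sigma$, let $Y$ be a polytope, and let $\Gamma(b)=\operatorname{argmax}_{y\in Y}\langle b,y\rangle$. Then*

$$
\liminf_{\lambda\to\infty}\ \lambda\int_{\{L>\lambda\}}p\ \ge\ 2V,\qquad \liminf_{r\to0}\ \frac1r\int\operatorname{osc}_r\,p\ \ge\ 2V .
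$$

*Proof.* For an edge $e$ of $Y$, let $|e|$ be its length, $\nu_e$ a unit vector along it, and $C_e$ its $(m-1)$-dimensional normal cone. Let $c$ range over a compact subset of the relative interior of $C_e$. For small $s\ne0$, the set $\Gamma(c+s\nu_e)$ is one endpoint of $e$, while $\Gamma(c)=e$. So at $c+s\nu_e$ we have $L>\lambda$ if $|s|<|e|/\lambda$, and $\operatorname{osc}_r\ge|e|$ if $|s|\le r$.

For large $\lambda$ or small $r$, the prisms so obtained are disjoint for different edges. Exhausting the cones, we see that both lower limits are at least $2\sum_e|e|\int_{C_e}p$.

Now apply the divergence theorem on the normal cone $C_v$ of each vertex $v$:

$$
\sum_e|e|\int_{C_e}p=\sum_v\int_{C_v}\langle v,-\nabla p\rangle=V .
$$

The last equality holds because $-\nabla p(b)$ is a positive multiple of $b$. □

Any compact convex $Y$ can be approximated from inside by polytopes. For isotropic Gaussian noise and every $Y$, the best constant in Theorem 2.1 therefore lies between $2$ and $27$.

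**Remark 2.1.** If $p\le Cq$ for a density $q$, then Theorem 2.1 holds with $CV_Y(q)$ in place of $V_Y(p)$. This covers all bounded densities of compact support.

**Remark 2.2.** The global minimizers of $\phi(y)-\langle b,y\rangle$ over a compact subset of $Y$ form a closed monotone set for any continuous $\phi$. Both theorems thus apply to nonconvex and integer programs. They also apply to noise of low rank, $T=T_0-Bb$, through the monotone set of pairs $(b,B^T\xi)$.

## 3 Distribution sensitivity

We measure the violation of the equilibrium condition by the residual

$$
G(x,\xi,\omega):=\operatorname{dist}\big(-T(x,\xi,\omega),\,N_{\mathcal Y(x,\eta)}(\xi)\big),
$$

with $G=\infty$ outside $\mathcal Y(x,\eta)$. Let $\Pi$ denote the projection onto $\mathcal Y(x,\eta)$. Then $G$ is the least norm of the normal map $T(x,\Pi(\nu),\omega)+\nu-\Pi(\nu)$ over all $\nu$ with $\Pi(\nu)=\xi$. From now on, $\kappa:=27V$.

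**Proposition 3.1 (Error bound).** *Assume (A1) and (A2), and fix $x$. Then $\mathcal S(x,\omega)$ is almost surely a single point $\xi_x(\omega)$. There is a random variable $L_x$ with $\mathrm P(L_x>\lambda)\le\kappa/\lambda$ for all $\lambda>0$ such that, almost surely,*

$$
|\xi-\xi_x(\omega)|\le L_x(\omega)\,G(x,\xi,\omega)\qquad\text{for all }\xi\in\mathcal Y(x,\eta). \tag{5}
$$

*If $p$ is log-concave, then $\Delta_{x,r}(\omega):=\sup\{|\xi-\xi_x(\omega)|\mid G(x,\xi,\omega)\le r\}$ has expectation at most $12Vr$.*

*Proof.* For fixed $\eta$, the set $\Gamma_\eta:=\{(b,\xi)\mid\xi\in\mathcal S(x,(\eta,b))\}$ is closed and monotone. Its values are nonempty by Brouwer's theorem. Moreover, $G(x,\xi,\omega)$ is the least value of $|b'-b|$ with $(b',\xi)\in\Gamma_\eta$. Let $L_x(\eta,b)$ be the condition number of $\Gamma_\eta$ at $b$. Where it is finite, the solution is unique and (5) holds.

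Membership of $(b',\xi)$ in $\Gamma_\eta$ is expressed by the Carathéodory equation $\xi=\Pi(\xi-T_0(x,\xi,\eta)+b')$. The measurable projection theorem therefore shows that $L_x$, $\xi_x$ and $\Delta_{x,r}$ are measurable. The same holds for $G(x,\boldsymbol\xi(\omega),\omega)$ when $\boldsymbol\xi$ is measurable. Now apply Theorems 2.1 and 2.2 for each $\eta$, and integrate over $\eta$. □

The cost of a decision is thus $F(x):=\mathrm E_\omega[f(x,\xi_x(\omega),\omega)]$, and $\operatorname{val}(\mathrm P)=\inf_XF$. The exceptional null set depends on $x$, however. A discretized problem may place its scenarios on that set, and the state may jump there. The next theorem controls this effect for all $x$ and all choices among multiple equilibria.

Let $d:\Omega\times\Omega\to[0,\infty]$ be measurable. Suppose that whenever $d(\omega,\omega')<\infty$ we have $\mathcal Y(x,\eta)=\mathcal Y(x,\eta')$ and

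$$
|T(x,\xi,\omega)-T(x,\xi,\omega')|\le d(\omega,\omega'),\qquad|f(x,\xi,\omega)-f(x,\xi,\omega')|\le\ell_0\,d(\omega,\omega')
$$

for all $x\in X$ and $\xi\in Y$. If only $b$ is random and $f$ does not depend on it, one may take $d=|b-b'|$ and $\ell_0=0$. The Wasserstein distance $W_q(\mathrm P,\mathrm P')$ is the infimum of $\|d\|_{L^q}$ over all couplings of $\mathrm P$ and $\mathrm P'$.

**Theorem 3.1 (Stability).** *Assume (A1)–(A3), and let $d$ be as above. Let $1\le q<\infty$, and let $\mathrm P'$ be any probability measure with $W:=W_q(\mathrm P,\mathrm P')<\infty$. Put*

$$
\theta:=\frac q{q+1},\qquad \varepsilon:=2(q+1)\,\ell\,D^{1-\theta}(\kappa W)^\theta+\ell_0W .
$$

*Then every pair $(x,\boldsymbol\xi')$ that is feasible for (SMPEC) under $\mathrm P'$ satisfies*

$$
\Big|\int f(x,\boldsymbol\xi'(\omega'),\omega')\,\mathrm P'(d\omega')-F(x)\Big|\le\varepsilon .
$$

*Consequently $|\operatorname{val}(\mathrm P')-\operatorname{val}(\mathrm P)|\le\varepsilon$, and any $x$ that is optimal under $\mathrm P'$ has $F(x)\le\operatorname{val}(\mathrm P)+2\varepsilon$. If $p$ is log-concave, the same holds for $q=\infty$ with $\varepsilon=(12\ell V+\ell_0)W$.*

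*Proof.* Let $w>W$, and take a coupling with $\|d\|_{L^q}\le w$. The two feasible sets coincide almost surely, so $G(x,\boldsymbol\xi'(\omega'),\omega)\le d(\omega,\omega')$. By (5), the distance $\Delta:=|\boldsymbol\xi'(\omega')-\xi_x(\omega)|$ is at most $L_xd$. For $\delta,\lambda>0$, Markov's inequality gives

$$
\Pr(\Delta>\delta)\le\Pr(L_x>\lambda)+\Pr(d>\delta/\lambda)\le\kappa/\lambda+(\lambda w/\delta)^q .
$$

Choosing $\lambda$ to make the two terms equal, we obtain

$$
\Pr(\Delta>\delta)\le2(\kappa w/\delta)^\theta. \tag{6}
$$

Since $\Delta\le D$, integration over $\delta\in(0,D)$ gives $\mathrm E\Delta\le2(q+1)D^{1-\theta}(\kappa w)^\theta$. For $q=\infty$ and log-concave $p$, use instead $\mathrm E\Delta\le\mathrm E\Delta_{x,w}\le12Vw$.

The two objective values differ by at most $\ell\,\mathrm E\Delta+\ell_0w$. Let $w\downarrow W$. The remaining claims follow because every $x\in X$ has a measurable feasible state under $\mathrm P'$, by the measurable selection theorem (cf. Proposition 2.1 in Ref. 2). □

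The exponent $\theta$ cannot be improved; see Example 5.1.

**Remark 3.1.** Suppose that we add a joint constraint $c(x,\boldsymbol\xi(\omega))\le0$ a.s., with $c$ being $1$-Lipschitz in $\xi$. By (6), any $x$ that is feasible under $\mathrm P'$ satisfies $\mathrm P(c(x,\xi_x)>\delta)\le2(\kappa W/\delta)^\theta$ for all $\delta>0$. We do not claim stability of the optimal value in this case. Almost sure stress constraints are known to be ill-posed (Ref. 25).

Wasserstein distances to empirical measures decay slowly in high dimension. For sampling, a direct argument does much better.

**Theorem 3.2 (Sampling).** *Assume (A1)–(A3), and suppose that:*

1. *$p$ is log-concave and $0\le f\le1$;*
2. *$X$ has diameter at most $D_X$, and $\mathcal Y$ does not depend on $x$;*
3. *$T_0$ is $\Lambda_1$-Lipschitz in $x$, and $f$ is $\ell_1$-Lipschitz in $x$, with $\ell_1>0$.*

*Then $F$ is Lipschitz with constant $\ell_F:=\ell_1+12\ell\Lambda_1V$. Moreover, let $\omega_1,\dots,\omega_N$ be independent samples from $\mathrm P$, and let $0<\delta<1$. With probability at least $1-\delta$, for all $x\in X$ and all $\xi_i\in\mathcal S(x,\omega_i)$,*

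$$
\Big|\frac1N\sum_{i=1}^Nf(x,\xi_i,\omega_i)-F(x)\Big|\le\frac2N+\sqrt{\frac{n\ln(1+2N\ell_FD_X)+\ln(2/\delta)}{2N}} .
$$

*Proof.* Fix $\bar x\in X$ and put $\bar f(\omega):=f(\bar x,\xi_{\bar x}(\omega),\omega)$. If $|x-\bar x|\le r$ and $\xi\in\mathcal S(x,\omega)$, then $G(\bar x,\xi,\omega)\le\Lambda_1r$. Outside a null set that depends only on $\bar x$, it follows that

$$
|f(x,\xi,\omega)-\bar f(\omega)|\le\bar e(\omega):=\ell_1r+\ell\,\Delta_{\bar x,\Lambda_1r}(\omega).
$$

By Proposition 3.1, $\mathrm E\bar e\le\ell_Fr$. This proves the Lipschitz property.

Take $r=1/(N\ell_F)$, and an $r$-net of $X$ with at most $(1+2D_X/r)^n$ points. For each net point $\bar x$, the functions $\max\{0,\bar f-\bar e\}$ and $\min\{1,\bar f+\bar e\}$ enclose $f(x,\xi,\omega)$ for all $x,\xi$ as above. Their expectations are within $2/N$ of $F(x)$. Apply the one-sided Hoeffding inequality to each of these functions, and take the union bound. □

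Without the additive term, no method can be relied on to produce good decisions from samples, even for a linear lower level with smooth data.

**Example 3.1.** Let $X=\Omega=\mathcal Y=[0,1]$ and $f=1-\xi$. Let $C$ be the Cantor set of numbers with base-5 digits in $\{0,2,4\}$, and write $x_j$ for the $j$th digit of $x\in C$. The set

$$
Z:=\{(x,\omega)\in C^2\mid x_j\ne\omega_j\text{ for all }j\}
$$

is closed, so it is the zero set of a $C^\infty$ function $T(x,\omega)\ge0$. Then $\mathcal S=[0,1]$ on $Z$ and $\mathcal S=\{0\}$ elsewhere. The existence theorem of Ref. 2 applies for every distribution.

For $a\in C$, let $\mathrm P_a$ make the digits $\omega_j$ independent and uniform on $\{0,2,4\}\setminus\{a_j\}$. The least cost of $x\in C$ is $1-2^{-k}$, where $k\le\infty$ counts the indices with $x_j\ne a_j$. Any $x\notin C$ costs $1$. The optimal value is therefore $0$.

Let $\hat x_N:\Omega^N\to X$ be any sequence of Borel rules, and draw the digits of $a$ independently and uniformly. Almost surely, all $N$ samples have the same digit in infinitely many positions. Given the sample, the digits of $a$ in those positions are independent and uniform on two values. So, almost surely, $\hat x_N$ lies outside $C$ or differs from $a$ in infinitely many digits. By Fubini's theorem there is an $a$ for which every $\hat x_N$ almost surely has the worst possible cost, $1$.

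This is compatible with Ref. 7, which concerns the limit points of the computed decisions rather than their costs.

Monotonicity cannot be dropped from Proposition 3.1 either.

**Example 3.2.** Let $\mathcal Y=[-1,1]^2$ and $T_0(\xi)=\gamma(\xi_1)$, where $\gamma$ is a smooth curve such that $\gamma([-\frac12,\frac12])$ is $\epsilon$-dense in the disc of radius $1/\epsilon$. For almost every $b$, all solutions lie on the boundary of $\mathcal Y$. Yet for $b$ in the disc, some point $(\xi_1,0)$ with $|\xi_1|\le\frac12$ has residual at most $\epsilon$. Since $\epsilon$ is arbitrary, no error bound in terms of $Y$ and $p$ alone can hold.

## 4 Application to first-order methods and matrix games

Evaluating $F$ requires solving many lower-level problems. For a $\Lambda$-Lipschitz monotone operator in high dimension, deterministic first-order methods need on the order of $1/\epsilon$ steps in the worst case to reach residual $\epsilon\Lambda D$ (this follows from Ref. 26). Additive noise makes the dependence on $\epsilon$ polylogarithmic. The passage from an error bound to a linear rate is classical (Refs. 27, 28); what Theorem 2.1 adds is control of the constant.

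**Theorem 4.1.** *Assume (A1) and (A2), fix $x$, and let $T_0(x,\cdot,\eta)$ be $\Lambda$-Lipschitz on $\mathcal Y(x,\eta)$ for every $\eta$.*

1. *With probability at least $1-\delta$, the extragradient method with step $1/(2\Lambda)$, started anywhere in $\mathcal Y(x,\eta)$, satisfies*
$$
|\xi^k-\xi_x|\le D\exp\big(-\tfrac38k\,(1+81\Lambda V/\delta)^{-2}\big)\qquad\text{for all }k .
$$
2. *For $0<\epsilon\le1/2$, a point with $G\le\epsilon\Lambda D$ can be computed with an expected number $O\big((1+\Lambda V)\ln^3(1/\epsilon)\big)$ of projections and evaluations of $T$. The implied constant is absolute.*

*Proof.* Write $\Phi=T(x,\cdot,\omega)$, $\xi^*=\xi_x(\omega)$ and $L=L_x(\omega)$. An extragradient step is

$$
\bar\xi=\Pi\big(\xi-\Phi(\xi)/(2\Lambda)\big),\qquad \xi^+=\Pi\big(\xi-\Phi(\bar\xi)/(2\Lambda)\big).
$$

It satisfies the standard inequality (see the proof of Lemma 12.1.10 in Ref. 29)

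$$
|\xi^+-\xi^*|^2\le|\xi-\xi^*|^2-\tfrac34|\xi-\bar\xi|^2-\Lambda^{-1}\langle\Phi(\bar\xi),\bar\xi-\xi^*\rangle, \tag{7}
$$

in which the last inner product is nonnegative. The definition of $\bar\xi$ gives $G(\bar\xi)\le3\Lambda|\xi-\bar\xi|$. By (5), $|\xi-\xi^*|\le(1+3\Lambda L)|\xi-\bar\xi|$. Each step therefore multiplies the squared error by at most $1-\frac34(1+3\Lambda L)^{-2}$. Since $L\le27V/\delta$ with probability at least $1-\delta$, part 1 follows.

For part 2, rescale so that $\Lambda=D=1$; this replaces $L$ by $\Lambda L$ and $\kappa$ by $\Lambda\kappa$. The function $\rho(\xi):=|\xi-\Pi(\xi-\Phi(\xi))|$ is $3$-Lipschitz and satisfies $\rho\le G$. The point $\Pi(\xi-\Phi(\xi))$ has residual at most $2\rho(\xi)$. It thus suffices to reach $\rho\le\epsilon/2$.

For $\tau\ge1$, let $Q_\tau\xi$ solve the variational inequality with operator $\Phi(\cdot)+(\cdot-\xi)/\tau$. This operator is $2$-Lipschitz and strongly monotone with modulus $1/\tau$. Applied to it, (7) shows that each extragradient step multiplies the squared error by at most $1-3/(16\tau)$. With $k_0:=\lceil\log_2(24/\epsilon)\rceil$, we can therefore compute $Q_\tau\xi$ to within $2^{-k_0}$ in $O(\tau k_0)$ steps. Monotonicity also gives

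$$
G(Q_\tau\xi)\le|Q_\tau\xi-\xi|/\tau\le|\xi-\xi^*|/\tau. \tag{8}
$$

For $\tau=1,2,4,\dots$, perform $k_0$ such approximate proximal steps, and stop if the last point has $\rho\le\epsilon/2$. The method stops in either of two cases.

- If $\tau\ge2L$, then (5) and (8) show that $Q_\tau$ at least halves the distance to $\xi^*$. The final distance is at most $3\cdot2^{-k_0}$, so $\rho\le3\epsilon/8$.
- If $\tau\ge4/\epsilon$, then (8) gives $\rho\le\epsilon/4+3\cdot2^{-k_0}\le3\epsilon/8$.

The total work is thus $O\big(k_0^2(1+\min\{L,2/\epsilon\})\big)$. The tail bound gives $\mathrm E\min\{L,2/\epsilon\}\le1+\kappa\ln(2/\epsilon)$, which completes the proof. □

**Example 4.1.** Let the lower level be a zero-sum game with payoff $u^TAv-b_1^Tu+b_2^Tv$, where $u,v$ lie in the unit simplex of $\mathbb R^k$. Then $T_0(u,v)=(Av,-A^Tu)$ is skew-symmetric. If the entries of $b$ are independent Laplace variables of scale $\sigma$, then $V\le2/\sigma$. Hence

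$$
\mathrm P(L>\lambda)\le\frac{54}{\sigma\lambda}
$$

for every matrix $A$ and every number of strategies.

Suppose instead that $b=0$ and each entry of $A$ receives an independent $N(0,\sigma^2)$ perturbation, as in Ref. 16. The perturbation can be written as $A'-b_1\mathbf 1^T+\mathbf 1b_2^T$, with independent Gaussian $A',b_1,b_2$ and $b_i\sim N(0,\sigma^2I/(2k))$. Indeed, each of the last two terms has covariance at most $\sigma^2I/2$. Adding a multiple of $\mathbf 1$ to either block of $T$ does not change $G$. Proposition 3.1 therefore applies with $\eta=A'$, and gives $\mathrm P(L>\lambda)\le108\sqrt{k\ln k}/(\sigma\lambda)$.

## 5 Inexact and exact penalization

Theorem 5.1 in Ref. 2 establishes the convergence of penalization, without a rate. Example 5.1 there shows that an expected penalty may fail to be exact for every finite parameter. In our setting the rate can be found, and exactness is restored by taking a square root outside the expectation.

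For $\mu>0$, let $\operatorname{val}_\mu$ be the infimum of $\mathrm E[f+\mu G]$ over $x\in X$ and measurable $\boldsymbol\xi(\omega)\in\mathcal Y(x,\eta)$. Here $f$ and $G$ are evaluated at $(x,\boldsymbol\xi(\omega),\omega)$.

**Theorem 5.1.** *Assume (A1)–(A3). Then*

$$
0\le\operatorname{val}(\mathrm P)-\operatorname{val}_\mu\le\kappa\ell^2D/\mu,
$$

*and any optimal $x_\mu$ of the penalized problem has $F(x_\mu)\le\operatorname{val}(\mathrm P)+\kappa\ell^2D/\mu$. Furthermore, if $\mu>2\ell\sqrt{\kappa D}$, then minimizing*

$$
\mathrm E[f]+\mu\sqrt{\mathrm E[G]}
$$

*over the same pairs gives the same optimal value and the same optimal solutions as (SMPEC).*

*Proof.* Use (5) where $L_x\le\lambda$, and the bound $D$ elsewhere. This gives

$$
\mathrm E|\boldsymbol\xi-\xi_x|\le\lambda\,\mathrm E[G]+\kappa D/\lambda\qquad\text{for all }\lambda>0. \tag{9}
$$

With $\lambda=\mu/\ell$ we get $F(x)\le\mathrm E[f+\mu G]+\kappa\ell^2D/\mu$. Together with $\operatorname{val}_\mu\le\operatorname{val}(\mathrm P)$, this proves the first two claims.

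Minimizing (9) over $\lambda$ gives $\mathrm E|\boldsymbol\xi-\xi_x|\le2\sqrt{\kappa D\,\mathrm E[G]}$. Hence

$$
\mathrm E[f]+\mu\sqrt{\mathrm E[G]}\ \ge\ F(x)+\big(\mu-2\ell\sqrt{\kappa D}\big)\sqrt{\mathrm E[G]} .
$$

Any pair with $\mathrm E[G]>0$ is therefore strictly worse than the feasible pair $(x,\xi_x)$. □

One example shows that the exponents in Theorems 3.1 and 5.1 are optimal.

**Example 5.1.** Let $\mathcal Y=Y=[0,1]$, $T_0=0$, $f=\xi$, and let $b$ be standard Gaussian. Then $V=p(0)$, and the state is $1$ for $b>0$ and $0$ for $b<0$.

Change the state to $0$ on $0<b<r$. As $r\to0$, this lowers $\mathrm E[f]$ by $(1+o(1))Vr$ and makes $\mathrm E[G]=(1+o(1))Vr^2/2$. So no power $(\mathrm E[G])^\alpha$ with $\alpha>1/2$ is an exact penalty. Taking $r=1/\mu$ gives $\operatorname{val}(\mathrm P)-\operatorname{val}_\mu\ge(1+o(1))V/(2\mu)$.

Alternatively, form $\mathrm P'$ by moving the mass of $(0,r)$ to the origin. The optimal value drops by $(1+o(1))Vr$, while $W_q\le r(Vr)^{1/q}$. So the exponent $q/(q+1)$ is sharp.

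## 6 Concluding remarks

Ref. 2 observes that the lower level, viewed as one variational inequality in a function space, need not have the strong monotonicity on which stability theory relies. Inequality (9) is a substitute. It gives a Hölder error bound in $L^1$, uniformly in the upper-level decision, with a constant determined by $Y$ and the noise alone.

Our results have limits. The lower-level feasible sets must be bounded. Noise of low rank controls only the part $B^T\xi$ of the state, and almost sure joint constraints are preserved only approximately.

Two questions remain open. The first is whether Theorem 2.1 holds with the constant $2$, which would make linear programs exactly extremal. The second is whether log-concavity is needed in Theorem 2.2. Without it, integrating the tail bound of Theorem 2.1 loses a factor logarithmic in $1/r$.
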